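# The detection threshold for endogenous observation noise in an ergodic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic diffusion with smooth coefficients and a bounded, uniformly elliptic diffusion matrix $c$ is observed $n$ times with step $h\to0$, where $nh\to\infty$ and $n$ is at most polynomial in $1/h$. We ask when i.i.d. observation noise can be detected if it may depend on the diffusion. Write its variance as $h\lambda$, with $\lambda$ positive definite. If $\lambda$ lies uniformly below $c(x)$, there is a Gaussian noise that no test can detect. If $\lambda$ exceeds $c(x)$ at one point in one direction, a nonparametric test detects every noise with finite moments. When $n(h\log n)^{3/2}\to0$, the undetectable noise can be adapted, and it can displace the apparent diffusion parameter by any amount $o(n^{-1/3})$. This order is sharp for identifiable models. When $nh^{9/4}/\log^5(1/h)\to\infty$, adapted noise is detectable for every $\lambda>0$ in any known scalar model with non-constant $c$.

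## 1 Introduction

Let $X$ be a $d$-dimensional ergodic diffusion solving
$$dX_t=b(X_t)\,dt+a(X_t,\alpha)\,dw_t,\qquad X_0=x_0. \tag{1}$$
Here $w$ is a $d$-dimensional Wiener process independent of $x_0$, and $a$ is the positive square root of a matrix $c$. The parameter $\alpha$ lies in a compact convex set and has true value $\alpha^\star$. The data are
$$Y_i=X_{ih}+\Lambda^{1/2}\epsilon_i,\qquad i=1,\dots,n, \tag{2}$$
where the $\epsilon_i$ are i.i.d. and standardised, $h=h_n\to0$ and $nh\to\infty$.

Our subject is the problem of testing
$$H_0:\Lambda=O\quad\text{against}\quad H_1:\Lambda\ne O.$$
Nakakita and Uchida [12] construct a consistent nonparametric test. They recommend it for choosing between an estimator based on local means and a $\sqrt n$-consistent estimator designed for clean data. The journal version [13] shows that, when $nh^2\to0$, the test has non-trivial power for $\Lambda$ of order $h/\sqrt n$. Related tests on a fixed time interval are studied in [1].

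These results rely on independence between $\epsilon$ and $X$, which is used in the proofs of [12] and stated as an assumption in [13]. We determine how much detection remains possible when the noise is still exactly i.i.d. but that independence is dropped. Under the assumptions of Section 2, the answer has three parts.

1. **The threshold is $hc$.** Gaussian noise with $\Lambda=h\lambda$ can be undetectable whenever $\lambda$ is positive definite and uniformly below $c(x)$, even if the model is known. Any noise is detectable once $\lambda\not\le c(x)$ for a single $x$. In dimension one the threshold is $h\inf_xc(x)$, larger than the scale in [13] by a factor of order $\sqrt n$.
2. **Undetectable noise can be harmful.** If $n(h\log n)^{3/2}\to0$, the noise can be adapted, and the data can imitate clean data from any $\alpha^\star+o(n^{-1/3})$. Passing a noise test therefore cannot justify $\sqrt n$-inference. For identifiable models, the order $n^{-1/3}$ cannot be increased.
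3. **Long records expose adapted noise.** In a known scalar model with non-constant $c$, the value of $\lambda$ can be estimated consistently under every adapted noise if $nh^{9/4}/\log^5(1/h)\to\infty$. Some restriction on sampling is thus necessary in part 2.

The mechanism is classical for constant coefficients. A Brownian motion read with a fixed delay of at most $h$ has i.i.d. observation errors, while the law of its increments is unchanged. This is an instance of the non-identifiability of random-walk decompositions with correlated components [9]. Hansen and Lunde [8] document negative correlation between noise and returns and note that it can offset the bias of realised variance. Estimation under a specified form of correlation is studied in [10].

For state-dependent $c$, a delay no longer produces i.i.d. errors. Freezing the coefficients leaves a relative error of order $\sqrt h$ in each observation, which cannot be neglected when $nh\to\infty$. We know of no earlier detection threshold in this setting. Our main tool is a dimension-free coupling of a measure with itself whose difference is exactly Gaussian. It borrows the martingale representation used by Song [14, Lemma 2.4] to write a contraction of a Gaussian vector as an average of two Gaussian vectors; see also [5].

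Section 2 fixes notation and assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Section 6.

## 2 Local means, notations and assumptions

### 2.1 Local means

For a sequence $Z_1,\dots,Z_n$ and a block length $p$, put
$$\bar Z_j=\frac1p\sum_{i=1}^pZ_{jp+i},\qquad L_j(Z)=\frac{Z_{jp+p+1}-Z_{jp+1}}{\sqrt{ph}},$$
$$H_j(Z)=\frac1{\sqrt{ph}}\sum_{i=1}^p(-1)^i(Z_{jp+i+1}-Z_{jp+i}).$$
The first quantity is the local mean used in [6, 12]. The other two measure the increments at the lowest and highest frequencies.

### 2.2 Notations and assumptions

We use the following notation.

1. $x_i=X_{ih}$, $e_i=\Lambda^{1/2}\epsilon_i$, $c(x)=c(x,\alpha^\star)$ and $a(x)=a(x,\alpha^\star)$.
2. $v^{\otimes2}=vv^T$ and $A[\![B]\!]=\operatorname{tr}(AB^T)$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Symmetric matrices are ordered as quadratic forms.
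3. A random quantity is $O_*(r_n)$ if its $L^k$ norm is at most $C_kr_n$ for every $k$, uniformly in time indices and in the joint law of $X$ and $\epsilon$.
4. $P_{n,\alpha}$ is the law of $(x_1,\dots,x_n)$ under $\alpha$, and $d_{TV}\in[0,1]$ is total variation distance.
5. $\mathcal Q_n(\Lambda)$ is the set of laws of (2) under $\alpha^\star$, over all couplings of $X$ with the i.i.d. sequence $\epsilon$.
6. $\mathcal Q_n^{\rm ad}(\Lambda)$ is the subset given by *adapted* couplings: $w$ is a Wiener process for a filtration $(\mathcal F_t)$, $x_0$ is $\mathcal F_0$-measurable, and $\epsilon_i$ is $\mathcal F_{ih}$-measurable.
7. A matrix $\lambda$ is *subcritical* if it is positive definite and, for some $\eta>0$, $(1+\eta)\lambda\le c(x)$ for all $x$.

The assumptions are as follows.

**(A1)** The drift $b$ is smooth, with bounded derivatives of every positive order. The functions $c$ and $\partial_\alpha c$ and all their $x$-derivatives are bounded. Moreover, $c(x,\alpha)\ge c_0I$ for some $c_0>0$.

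**(A2)** The variable $x_0$ has a density not depending on $\alpha$, and $\sup_{\alpha,t}E_\alpha|X_t|^k<\infty$ for all $k$. Under $\alpha^\star$ there is an invariant law $\nu$ such that $T^{-1}\int_0^Tf(X_t)dt\to\nu(f)$ in probability for bounded continuous $f$.

**(A3)** The law of $\epsilon_1$ is fixed, with mean zero, covariance $I$ and all moments finite.

**(A4)** For some $\chi>0$ and all $\alpha$, $\nu(|c(\cdot,\alpha)-c|^2)\ge\chi|\alpha-\alpha^\star|^2$.

**(AH)** $h\to0$, $nh\to\infty$, and $nh^N\to0$ for some $N$.

Ellipticity gives $\nu$ full support. By (A1) and (A2), the empirical measure of $X$ on a regular grid in $[0,nh]$ with vanishing mesh converges to $\nu$ in probability, in the bounded-Lipschitz metric.

## 3 Main results

### 3.1 The threshold for noise detection

**Theorem 3.1.1.** *Assume (A1), (A2) and (AH). Let $\epsilon_1$ be standard Gaussian and $\lambda$ subcritical. Then there are $Q_n\in\mathcal Q_n(h\lambda)$ such that*
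$$d_{TV}(Q_n,P_{n,\alpha^\star})\to0.$$

Thus the power of any test against $Q_n$ exceeds its size by at most $o(1)$.

For the converse, take $p=\lfloor h^{-1/4}\rfloor$ and define
$$\mathcal T_n=\max_{0\le l<\lfloor(n-1)/p^2\rfloor}\ \max_{|v|=1}\ \frac1p\sum_{j=lp}^{lp+p-1}\left\{(v^TH_j(Y))^2-(v^TL_j(Y))^2\right\}.$$
This statistic uses neither the coefficients nor the noise law.

**Theorem 3.1.2.** *Assume (A1)–(A3) and (AH).*

*(i) We have $\sup_\alpha P_{n,\alpha}(\mathcal T_n>h^{1/10})\to0$.*

*(ii) Suppose that, for some $x\in\mathbf R^d$, some $\eta>0$ and unit vectors $v_n$,*
$$v_n^T\Lambda_nv_n\ge(1+\eta)\,h\,v_n^Tc(x)v_n.$$
*Then $\inf_{Q\in\mathcal Q_n(\Lambda_n)}Q(\mathcal T_n>h^{1/10})\to1$.*

### 3.2 Adapted noise and estimation after testing

**Theorem 3.2.1.** *Under the assumptions of Theorem 3.1.1, let $\alpha_n\to\alpha^\star$. There are $Q_n\in\mathcal Q_n^{\rm ad}(h\lambda)$ such that*
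$$d_{TV}(Q_n,P_{n,\alpha_n})^2\le Cn\left\{|\alpha_n-\alpha^\star|^3+(h\log n)^{3/2}\right\}+o(1).$$

Taking $\alpha_n=\alpha^\star$ shows that the threshold is the same for adapted noise when $n(h\log n)^{3/2}\to0$. The central limit theorem of [12] assumes $nh^{2-1/\tau}\to0$ for a tuning parameter $\tau\in(1,2]$, which implies this condition whenever $\tau<2$.

**Remark.** Suppose that $n(h\log n)^{3/2}\to0$ and $n^{-1/2}\ll|\alpha_n-\alpha^\star|\ll n^{-1/3}$. Take any noise test with asymptotic level $\pi_0$ under $P_{n,\alpha_n}$, and any estimator $\hat\alpha_n$ that is $\sqrt n$-consistent under $P_{n,\alpha_n}$. Under $Q_n$, the test accepts with probability at least $1-\pi_0-o(1)$, while
$$\frac{|\hat\alpha_n-\alpha^\star|}{|\alpha_n-\alpha^\star|}\to1\quad\text{in probability}.$$
No improvement of the test can therefore protect the selection rule of [12] from this error.

The next theorem shows that larger displacements cannot be hidden.

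**Theorem 3.2.2.** *Assume (A1)–(A4), (AH) and $nh^{3/2}=O(1)$. If $n^{1/3}|\alpha_n-\alpha^\star|\to\infty$, then $d_{TV}(Q_n,P_{n,\alpha_n})\to1$ for all $\Lambda_n$ and all $Q_n\in\mathcal Q_n(\Lambda_n)$.*

### 3.3 Detection of adapted noise in long records

Let $d=1$, with $b$ and $c$ known, and let $(\Pi_t)$ be the transition semigroup. Set
$$L=\log(1/h),\qquad p=\lceil h^{-1/2}L^2\rceil,\qquad q=\lceil h^{-3/4}L^3\rceil,\qquad D_i=Y_i-Y_{i-1}.$$
Starting from $g_1=c'(Y_1)$ and $u_1=z_1=0$, define
$$
\begin{aligned}
g_i&=(1-1/p)g_{i-1}+c'(Y_i)/p,\\
u_i&=(1-1/p)u_{i-1}+g_{i-1}\{D_i-hb(Y_{i-1})\},\\
z_i&=(1-1/q)z_{i-1}+u_{i-1}D_i+\tfrac12g_{i-1}D_i^2-h\{b'z_{i-1}+(b+\tfrac12c')u_i+\tfrac12cg_i\}(Y_i).
\end{aligned}\tag{3}
$$
Finally, put
$$f_i(x)=z_i(x-Y_i)+\frac{u_i}2(x-Y_i)^2+\frac{g_i}6(x-Y_i)^3,\qquad S_n=\sum_{i=1}^{n-1}\{f_i(Y_{i+1})-\Pi_hf_i(Y_i)\}.$$

**Theorem 3.3.1.** *Assume $d=1$, (A1)–(A3), (AH) and $nh^{9/4}/L^5\to\infty$. For every $\lambda\ge0$, uniformly over $\mathcal Q_n^{\rm ad}(h\lambda)$,*
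$$\frac{S_n}{nh^2}\to\frac\lambda2\,\nu\big((c')^2\big)\quad\text{in probability}.$$

If $c$ is not constant, the limit is positive for every $\lambda>0$. In this range the noise of Theorem 3.1.1 cannot be chosen adapted.

## 4 Examples

Consider
$$dX_t=-X_t\,dt+\sqrt{2+\sin X_t}\,dw_t,\qquad x_0\sim N(0,1),$$
with $h=n^{-\beta}$, $0<\beta<1$, and Gaussian noise of variance $\lambda h$. The results give the following picture.

| | $0<\lambda<1$ | $\lambda>1$ |
|---|---|---|
| arbitrary dependence, any $\beta$ | can be undetectable | detectable |
| adapted, $\beta>2/3$ | can be undetectable | detectable |
| adapted, $\beta<4/9$ | detectable | detectable |

In the Ornstein–Uhlenbeck simulation of [12], $h\approx6.3\times10^{-5}$ and the smallest eigenvalue of $c$ is $0.81$. For isotropic noise, our asymptotic threshold evaluates to $5.1\times10^{-5}$. With independent noise, the power reported there is already one at variance $10^{-6}$.

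## 5 Conclusion

Detection of noise at the scale $h/\sqrt n$ depends on independence between the noise and the diffusion. If the noise is only known to be i.i.d., the threshold is $hc$, and noise below it can invalidate $\sqrt n$-inference.

Our impossibility results use Gaussian noise and subcritical $\lambda$. They do not cover singular $\lambda$ or the boundary itself, and particular non-Gaussian laws may be easier to detect. For adapted noise, we have not located the transition between the sampling ranges of Theorems 3.2.1 and 3.3.1.

## 6 Proofs

Throughout, $n$ is sufficiently large. Auxiliary symbols are local to each proof.

### 6.1 Couplings with a Gaussian difference

We use two published results about probability densities on $\mathbf R^N$ with $C^2$ potentials.

* **Caffarelli's theorem** ([3]; see [4] for this form). If $\nabla^2W_1\le k_1I$ and $\nabla^2W_2\ge k_2I>0$, the Brenier map from $e^{-W_1}$ to $e^{-W_2}$ is $\sqrt{k_1/k_2}$-Lipschitz.
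* **The Bakry–Ledoux inequality** [2]. If $\mu=e^{-W}$ with $\nabla^2W\ge kI>0$, the Euclidean $r$-neighbourhood of a set $B$ has measure at least $\Phi(\Phi^{-1}(\mu(B))+r\sqrt k)$, where $\Phi$ is the standard normal distribution function.

Let $\mathcal S(\Sigma)$ be the set of laws $\mu$ for which there are $\xi,\xi'\sim\mu$ with $\xi'-\xi\sim N(0,\Sigma)$. This set is convex and, by tightness, weakly closed. It is therefore closed under mixtures.

**Lemma 6.1.1.** *For each $\kappa\in(0,2)$ there is $\vartheta>0$, independent of $N$, with the following property. Let $J,\Sigma$ be positive definite, with the eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$ in $[\kappa,4-\kappa]$. If*
$$(1-\vartheta)J\le\nabla^2W\le(1+\vartheta)J\quad\text{on }\mathbf R^N,$$
*then the law $\mu\propto e^{-W}$ belongs to $\mathcal S(\Sigma)$.*

*Proof.* After a linear change of variables, $J=I$ and $\kappa I\le\Sigma\le(4-\kappa)I$. Let $\Psi$ be the Brenier map from $N(0,I)$ to $\mu$. Caffarelli's theorem, applied to $\Psi$ and its inverse, shows that almost everywhere the symmetric matrix $\nabla\Psi$ has eigenvalues in $[(1+\vartheta)^{-1/2},(1-\vartheta)^{-1/2}]$.

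Let $B$ be a Wiener process. The same bounds hold for $\Gamma(t,x)=E\nabla\Psi(x+B_{1-t})$, and Itô's formula gives
$$\Psi(B_1)=E\Psi(B_1)+\int_0^1\Gamma(t,B_t)\,dB_t.\tag{4}$$
With an independent Wiener process $\tilde B$, solve
$$dB'=\rho\,dB+(I-\rho\rho^T)^{1/2}d\tilde B,\qquad B'_0=0,$$
$$\rho=\tfrac12(\Gamma')^{-1}\{\Gamma^2+(\Gamma')^2-\Sigma\}\Gamma^{-1},$$
where $\Gamma=\Gamma(t,B_t)$ and $\Gamma'=\Gamma(t,B'_t)$.

Since $\|I-\Sigma/2\|\le1-\kappa/2$, a choice of $\vartheta$ depending only on $\kappa$ ensures $\|\rho\|\le1-\kappa/4$. The coefficients are bounded, and Lipschitz in the state on every $[0,t]$ with $t<1$. A solution therefore exists, and it is a Wiener process by Lévy's theorem.

Both $\Psi(B_1)$ and $\Psi(B'_1)$ have law $\mu$. By (4), their difference is the terminal value of a continuous martingale starting at zero with covariance rate
$$\Gamma^2+(\Gamma')^2-\Gamma'\rho\Gamma-\Gamma\rho^T\Gamma'=\Sigma.$$
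Hence the difference has law $N(0,\Sigma)$. ∎

### 6.2 Representation of the transitions

**Lemma 6.2.1.** *Under (A1) and (AH), there are $\iota>0$ and i.i.d. smooth random maps $F_i$ with the following properties.*

*(i) Let the $\xi_i$ be i.i.d. standard Gaussian, with $x_0$, $(F_i)$ and $(\xi_i)$ independent. The recursion $x_i=x_{i-1}+\sqrt hF_i(x_{i-1},\xi_i)$ generates $P_{n,\alpha^\star}$.*

*(ii) With probability tending to one, for every $i\le n$, the function $F_i(x,z)-a(x)z$ has $C^3$ norm at most $h^{1/3}$ on $\{|x|,|z|\le h^{-\iota}\}$.*

*Proof.* For a Wiener process $\omega$, let $G(x,z,\omega)=\Xi_1$, where
$$d\Xi_t=\sqrt h\,b(x+\sqrt h\Xi_t)\,dt+a(x+\sqrt h\Xi_t)(d\omega_t+z\,dt),\qquad\Xi_0=0.$$
Choose the version that is smooth in $(x,z)$.

By the Cameron–Martin and Fubini theorems, $G(x,z,\omega)=G(x,0,(\omega_t+zt)_t)$ for Lebesgue-times-Wiener almost every $(z,\omega)$. Let $\xi$ be an independent standard Gaussian vector. The law of $(\xi-\omega_1,\omega)$ is absolutely continuous with respect to that measure, and $(\omega_t+t(\xi-\omega_1))_{t\le1}$ is a Wiener process. Independent copies of
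$$F(x,z)=G(x,z-\omega_1,\omega)$$
therefore satisfy (i).

For $|z|\le h^{-1/2}$, the derivatives of $\Xi$ in $(x,z)$ solve linear equations whose homogeneous parts have bounded coefficients. The Burkholder and Gronwall inequalities bound $\Xi$ and its derivatives up to order four in $L^k$ by $C_k(1+|x|+|z|)^C$, with exponent $C$ independent of $k$. Now
$$G-a(x)(\omega_1+z)=\sqrt h\int_0^1b(x+\sqrt h\Xi_t)dt+\int_0^1\{a(x+\sqrt h\Xi_t)-a(x)\}(d\omega_t+z\,dt).$$
This remainder and its derivatives up to order four are thus bounded in $L^k$ by $C_k\sqrt h(1+|x|+|z|)^C$, after enlarging $C\ge1$.

Take $C\iota<1/12$. By Sobolev's embedding and Markov's inequality, the probability that the remainder has $C^3$ norm above $h^{1/3}$ on $\{|x|,|z|\le2h^{-\iota}\}$ is smaller than every power of $h$. So is $P(|\omega_1|>h^{-\iota})$. A union bound proves (ii). ∎

### 6.3 Sums against white noise

Call a sequence $y$ *$(\sigma,m)$-regular* if $y_i=O_*(\sigma\sqrt m)$ and $y_{i+k}-y_i=O_*(\sigma\sqrt k)$ for $1\le k\le m$. Adding an $O_*(\sigma)$ sequence preserves this property.

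**Lemma 6.3.1.** *Let $2\le m\le n$.*

*(i) Suppose that $y_1=O_*(\sigma)$ and $y_i=(1-1/m)y_{i-1}+\mu_i+O_*(\sigma/\sqrt m)$, where the $\mu_i=O_*(\sigma)$ are martingale differences. Then $y$ is $(\sigma,m)$-regular.*

*(ii) If $y$ is $(\sigma,m)$-regular and the $\xi_i$ are centred and i.i.d., then, for any joint law,*
$$E\Big|\sum_{i\le n}y_i\xi_i\Big|\le Cn\sigma\|\xi_1\|_{L^2}\log m.$$

*Proof.* For (i), solve the recursion and apply Burkholder's inequality to get $y_i=O_*(\sigma\sqrt m)$. Summing $k$ steps then gives $y_{i+k}-y_i=O_*(\sigma\sqrt k+k\sigma/\sqrt m)$.

For (ii), let $y^{(r)}$ be $y$ frozen at the first index of each dyadic block of length $2^r$. With $R=\lfloor\log_2m\rfloor$,
$$y=y^{(R)}+\sum_{r<R}(y^{(r)}-y^{(r+1)}).$$
The term of level $r\le R$ is constant on each of at most $2n2^{-r}$ blocks, with $L^2$ norm at most $C\sigma2^{r/2}$. The sum of the $\xi_i$ over such a block has $L^2$ norm at most $2^{r/2}\|\xi_1\|_{L^2}$. Apply Cauchy–Schwarz and sum over blocks and levels. ∎

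### 6.4 Proofs of results in Section 3.1

*Proof of Theorem 3.1.1.* We show that the law of the sample is close to a mixture of laws satisfying Lemma 6.1.1.

**(Step 1): Conditioning.** Realise the sample as in Lemma 6.2.1 and put $y_i=x_i/\sqrt h$. Fix $K$ so large that
$$\|\lambda\|/K+4/(1+\eta)<4.\tag{5}$$
Let $V_0=y_0$ and $V_i=y_i+\sqrt KG_i$, where the $G_i$ are new independent standard Gaussian vectors. Let $\mathcal C$ be generated by all the $F_i$ and $V_i$. Put $r=\log n$ and
$$\mathcal B_k=\{y\in\mathbf R^{nd}:\ |y_i-V_i|\le kr\text{ for all }i\},\qquad k=1,2,3.$$

Let $\Omega_n\in\mathcal C$ be the event on which the bound of Lemma 6.2.1(ii) holds and, for all $i$,
$$|V_i-V_{i-1}|\le r,\qquad\sqrt h|V_i|\le h^{-\iota}/2.$$
Define the conditional subprobability
$$\pi(\cdot)=P\big(y\in\cdot,\ \max_i|\xi_i|\le h^{-\iota}\mid\mathcal C\big).$$
With probability tending to one, $\max_i|x_i|\le h^{-\iota}/4$ by (A2) and (AH), and $\max_i(|\xi_i|+|G_i|)\le C\sqrt{\log n}$. Consequently $P(\Omega_n)\to1$ and $\pi(\mathcal B_1)\to1$ in probability.

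**(Step 2): The conditional density.** Work on $\Omega_n$. For $|x|\le h^{-\iota}$, the map $F_i(x,\cdot)$ is injective on $\{|z|\le h^{-\iota}\}$, and its image contains $\{|s|\le8r\}$. Implicit differentiation shows that its inverse there satisfies
$$\zeta_i(x,s)=a(x)^{-1}s+O(h^{1/4})\quad\text{in }C^3.$$
On $\mathcal B_3$, the density of $\pi$ is proportional to
$$\exp\Big[-\sum_{i=1}^n\Big\{\frac{|y_i-V_i|^2}{2K}+\frac{|\zeta_i|^2}2-\log|\det\partial_s\zeta_i|\Big\}\Big],$$
where $\zeta_i$ is evaluated at $(\sqrt hy_{i-1},y_i-y_{i-1})$.

Set $c_i=c(\sqrt hV_{i-1})$. Up to an additive constant, the last two terms in braces equal
$$\tfrac12(y_i-y_{i-1})^Tc_i^{-1}(y_i-y_{i-1})+R_i(y_{i-1},y_i),$$
with $R_i=O(h^{1/5})$ in $C^2$.

Multiply $R_i$ by a smooth cutoff in its two arguments, with bounded derivatives. Choose the cutoff equal to one when both arguments are within $2r$ of their centres, and zero when either is beyond $3r$. This defines a potential $W$ on all of $\mathbf R^{nd}$. The law $\mu\propto e^{-W}$ is proportional to $\pi$ on $\mathcal B_2$.

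The Hessian of the summed remainders is block tridiagonal. Hence $\|\nabla^2W-J\|\le Ch^{1/5}$ everywhere, where
$$v^TJv=K^{-1}\sum_i|v_i|^2+\sum_i(v_i-v_{i-1})^Tc_i^{-1}(v_i-v_{i-1}),\qquad v_0=0.$$
For $\Sigma=I_n\otimes\lambda$, subcriticality gives
$$K^{-1}I\le J\le K^{-1}I+\frac4{1+\eta}\Sigma^{-1}.$$
By (5), Lemma 6.1.1 applies with a fixed $\kappa$. Thus $\mu\in\mathcal S(\Sigma)$.

**(Step 3): The cutoff is negligible.** Suppose also that $\pi(\mathcal B_1)\ge1/2$. Proportionality gives $\mu(\mathcal B_2)\le2\mu(\mathcal B_1)$. The $r$-neighbourhood of $\mathcal B_1$ lies in $\mathcal B_2$, and $\nabla^2W\ge I/(2K)$. With $t=\Phi^{-1}(\mu(\mathcal B_1))$ and $r'=r/\sqrt{2K}$, the Bakry–Ledoux inequality yields
$$\Phi(t+r')\le\mu(\mathcal B_2)\le2\Phi(t).$$
The ratio $\Phi(t+r')/\Phi(t)$ decreases in $t$ and exceeds $2$ at $t=-r'/2$. Therefore $t>-r'/2$, and $\mu(\mathcal B_2)\ge\Phi(r'/2)\to1$. It follows that the total variation distance between $\mu$ and the conditional law of $y$ tends to zero in probability.

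**(Step 4): The noise.** Average $\mu$ conditionally on $\Omega_n$. The resulting law belongs to $\mathcal S(\Sigma)$ and is within $o(1)$ of the law of $y$ in total variation. Let $(\xi,\xi')$ be its self-coupling and set $e=\sqrt h(\xi'-\xi)$. The $e_i$ are exactly i.i.d. $N(0,h\lambda)$.

By maximal coupling and gluing, construct on the same space a solution of (1) whose sample equals $\sqrt h\xi$ with probability $1-o(1)$. On this event $Y=\sqrt h\xi'$, whose law is within $o(1)$ of $P_{n,\alpha^\star}$. ∎

*Proof of Theorem 3.1.2.* Window $l$ starts at $t_l=(lp^2+1)h$ and has duration at most $\sqrt h$. Replacing $dX$ by $a(X_{t_l},\alpha)dw$ in this window changes $H_j(x)$ and $L_j(x)$ by $O_*(h^{1/4})$. After the replacement, each of the two sequences is conditionally i.i.d. $N(0,c(X_{t_l},\alpha))$. The window averages of $H_j(x)^{\otimes2}$ and $L_j(x)^{\otimes2}$ therefore both equal $c(X_{t_l},\alpha)+O_*(h^{1/8})$, uniformly in $\alpha$.

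The sequences $\sqrt hH_j(\epsilon)$ and $\sqrt hL_j(\epsilon)$ are one-dependent, have bounded moments, and have covariances $(4-2/p)I$ and $(2/p)I$. Their empirical second moments over a window are $4I+O_*(h^{1/8})$ and $O_*(h^{1/8})$, respectively.

By (AH) and a union bound, all four errors are at most $h^{1/9}$ in every window, with probability tending to one. Each estimate concerns $X$ alone or $\epsilon$ alone, so this holds for every coupling. Part (i) follows.

For (ii), let $\|\cdot\|_l$ denote the root mean square over window $l$, and put $\sigma_n^2=v_n^T\Lambda_nv_n/h$. The triangle inequality gives
$$\|v_n^TH(Y)\|_l-\|v_n^TL(Y)\|_l\ge(2-o(1))\sigma_n-2\sqrt{v_n^Tc(X_{t_l})v_n}-o(1).$$
The right side exceeds a fixed $\delta>0$ whenever $X_{t_l}$ lies in a sufficiently small fixed neighbourhood of the point $x$ in (ii). By ergodicity and full support, such a window exists with probability tending to one. In that case $\mathcal T_n\ge\delta^2$. ∎

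### 6.5 Proofs of results in Section 3.2

We use Föllmer's entropy bound [7, 11]. If $\beta$ is a Wiener process and $u$ is progressively measurable for the same filtration, the law of $\beta+\int u\,dt$ has relative entropy at most $\frac12E\int|u|^2dt$ with respect to Wiener measure.

*Proof of Theorem 3.2.1.* We delay one additive component of the driving noise. A small Gaussian autoregression absorbs the resulting mismatch between diffusion matrices.

**(Step 1): An exactly white noise.** For large constants $K$ and $M$, put
$$\delta=|\alpha_n-\alpha^\star|+K\sqrt{h\log n},\qquad s=M\delta,\qquad\gamma=Ms,\qquad\varrho=1-\gamma,$$
$$v=\frac{s^2}{1-\varrho^2},\qquad\kappa=s^2+\varrho v,\qquad\ell=\{\lambda+(2\kappa-s^2-v)I\}^{1/2}.$$
Then $v\le s/M$, $\kappa\le2s/M$ and $\ell^2\to\lambda$. For large $M$, the matrix $S=(s^2I-\kappa^2\ell^{-2})^{1/2}$ is well defined and $\|S^{-1}\|\le2/s$.

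Let $B,B',W$ be independent two-sided $d$-dimensional Wiener processes, independent of $x_0$. Write $\Delta_i$ for an increment over $[(i-1)h,ih]$, and set
$$N=\kappa\ell^{-1}B+SB',\qquad V_i=\sum_{m\ge0}\varrho^m\Delta_{i-m}N.$$
The process $N$ has covariance rate $s^2I$ and cross-covariance rate $\kappa I$ with $\ell B$. Also $\operatorname{Var}V_i=vhI$.

Let $u_t=\gamma V_{i-2}/h$ on $((i-1)h,ih]$, and define
$$U_0=\Delta_0N+V_{-1},\qquad dU_t=dN_t-u_t\,dt,\qquad\mathcal E_t=U_t-\ell(B_t-B_{t-h}).$$
Induction gives $U_{ih}=\Delta_iN+V_{i-1}$. We take as noise
$$e_i=\mathcal E_{ih}=V_{i-1}+\Delta_iN-\ell\Delta_iB.$$
Its variance is $h\{(v+s^2-2\kappa)I+\ell^2\}=h\lambda$, and
$$\operatorname{Cov}(V_i,e_i)=h(\varrho v+s^2-\kappa)I=O.$$
For $j>i$, the variable $e_j$ equals $\varrho^{j-i-1}V_i$ plus increments after time $ih$. The Gaussian sequence $(e_i)$ is therefore exactly i.i.d.

Gaussian tail bounds on each sampling interval also give $P(\sup_{t\le nh}|\mathcal E_t|>\delta)\to0$ when $K$ is large. Let $\tilde{\mathcal E}$ be the projection of $\mathcal E$ onto the ball of radius $\delta$.

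**(Step 2): The latent diffusion.** By subcriticality, $\sigma(x)=\{c(x,\alpha_n)-\ell^2\}^{1/2}$ is Lipschitz and has a uniformly bounded inverse. Solve
$$dX=b(X)dt+\ell\,dB+\sigma(X+\tilde{\mathcal E})\,dA-dN,\qquad X_0=x_0,$$
where
$$dA=\rho\,dB'+(I-\rho\rho^T)^{1/2}dW,\qquad\rho=\tfrac12\sigma(X+\tilde{\mathcal E})^{-1}DS^{-1},$$
$$D=c(X+\tilde{\mathcal E},\alpha_n)-c(X)+(s^2-2\kappa)I.$$
We have $\|D\|\le Cs/M$ with $C$ independent of $M$, so $\|\rho\|\le1/2$ for large $M$. The coefficients are Lipschitz in $X$, and a strong solution exists. Its covariance rate is
$$\ell^2+\sigma(X+\tilde{\mathcal E})^2+(s^2-2\kappa)I-D=c(X).$$
Thus $X$ solves (1) under $\alpha^\star$, in the filtration generated by $x_0$ and the past Wiener increments. The noise is adapted. Let $Q_n$ be the resulting law of the data.

**(Step 3): The observed process.** The data are samples of $Z=X+\mathcal E$. Put
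$$\hat B_t=B_{t-h}-B_{-h}-\int_0^t\ell^{-1}u_r\,dr,\qquad\hat A_t=A_t+\int_0^t\psi_r\,dr,$$
where $\psi=\sigma(X+\tilde{\mathcal E})^{-1}\{b(X)-b(X+\tilde{\mathcal E})\}$. Note that $|\psi|\le C\delta$. Until $|\mathcal E|$ exceeds $\delta$, the process $Z$ agrees with the solution of
$$\tilde Z_t=Z_0+\int_0^tb(\tilde Z)\,dr+\ell\hat B_t+\int_0^t\sigma(\tilde Z)\,d\hat A.$$

Let $\mathbb W$ be the product of the law of $x_0$ and $2d$-dimensional Wiener measure on $[0,nh]$. If $(Z_0,\hat B,\hat A)$ had law $\mathbb W$, the sample of $\tilde Z$ would have law $P_{n,\alpha_n}$. Euler approximations are functions of these inputs and converge in probability under both input laws. By lower semicontinuity of total variation, it suffices to bound the distance between the law of the inputs and $\mathbb W$.

**(Step 4): Comparison of the inputs.** We make three changes.

First, all the processes are functions of $(Z_0,B,B',W)$, since $x_0=Z_0-\mathcal E_0$. Change the measure so that $Z_0$ has the original law of $x_0$ and is independent of $(B,B',W)$. This costs $o(1)$ in total variation, because $\mathcal E_0\to0$ in probability and translation of a density is continuous in $L^1$. For all real $t$, let $\mathcal F_t$ be generated by $Z_0$ and the Wiener increments before $t$.

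Second, apply Girsanov's theorem to make $W+\int(I-\rho\rho^T)^{-1/2}\psi\,dt$ a Wiener process. The entropy cost is at most $Cnh\delta^2\le Cn\delta^3$. The law of $(Z_0,B,B')$ is unchanged. Extending $\hat A$ by $W$ to negative times, $(B,\hat A)$ is now a standard $(\mathcal F_t)$-Wiener process.

It follows that $(B_{t-h}-B_{-h},\hat A_t)$ is a Wiener process for
$$\mathcal G_t=\mathcal F_{t-h}\vee\sigma(\hat A_r:0\le r\le t).$$
Indeed, given $\mathcal F_{t-h}$, the increments of $B$ after $t-h$, those of $\hat A$ on $[t-h,t]$, and those of $\hat A$ after $t$ are independent Brownian increments.

Third, remove the drift from $\hat B$. The process $u$ is $(\mathcal G_t)$-adapted, because it uses $V_{i-2}$ on the $i$th interval. Föllmer's bound, applied conditionally on $Z_0$, gives an entropy cost of at most
$$\tfrac12E\int_0^{nh}|\ell^{-1}u_t|^2dt\le Cn\gamma^2v\le Cn\delta^3.$$
Pinsker's inequality and the triangle inequality complete the proof. ∎

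*Proof of Theorem 3.2.2.* Along any subsequence with $\|\Lambda_n\|\ge2h\sup_x\|c(x)\|$, Theorem 3.1.2 separates the two laws. We may therefore assume $\|\Lambda_n\|\le Ch$.

Take $p=\lfloor n^{1/3}\rfloor$, $k=\lfloor n/p\rfloor$, $\Delta=ph$ and $m=\frac23+\frac1{3p^2}$. Then $p^{-1}+k^{-1/2}+\Delta=O(n^{-1/3})$. The function
$$F=\frac{c-c(\cdot,\alpha_n)}{|\alpha_n-\alpha^\star|}$$
is bounded and Lipschitz, uniformly in $n$. Define
$$G_\alpha(Z)=\frac1k\sum_{j=1}^{k-2}F(\bar Z_{j-1})\left[\!\!\left[\frac{(\bar Z_{j+1}-\bar Z_j)^{\otimes2}}{m\Delta}-c(\bar Z_{j-1},\alpha)\right]\!\!\right].$$
Since $\bar e_j=O_*(\sqrt\Delta/p)$, Hölder's inequality gives $G_\alpha(Y)-G_\alpha(x)=O_*(1/p)$ for every coupling.

Next let $X$ have parameter $\alpha$, and use its own filtration. We can write $\bar x_{j+1}-\bar x_j=\int_{j\Delta}^{(j+2)\Delta}\phi\,dX$, where $\phi$ is deterministic, $0\le\phi\le1$ and $\int\phi^2=m\Delta$. Itô's formula gives
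$$E[(\bar x_{j+1}-\bar x_j)^{\otimes2}\mid\mathcal F_{j\Delta}]=m\Delta\,c(X_{j\Delta},\alpha)+O_*(\Delta^2).$$
The difference $c(X_{j\Delta},\alpha)-c(\bar x_{j-1},\alpha)$ is $O_*(\sqrt\Delta)$, and its conditional mean given $\mathcal F_{(j-1)\Delta}$ is $O_*(\Delta)$. Also $F(\bar x_{j-1})-F(X_{(j-1)\Delta})=O_*(\sqrt\Delta)$.

The $j$th summand of $G_\alpha(x)$ therefore has conditional mean $O_*(\Delta)$ given $\mathcal F_{(j-1)\Delta}$. It is $O_*(1)$ and $\mathcal F_{(j+2)\Delta}$-measurable. Splitting the sum by $j$ modulo three yields $G_\alpha(x)=O_P(k^{-1/2}+\Delta)$, uniformly in $\alpha$.

Thus $G_{\alpha_n}=O_P(n^{-1/3})$ under $P_{n,\alpha_n}$. Under $Q_n$,
$$G_{\alpha_n}(Y)=|\alpha_n-\alpha^\star|\,\frac1k\sum_j|F(\bar x_{j-1})|^2+O_P(n^{-1/3}),$$
and the average is at least $\chi-o_P(1)$ by ergodicity and (A4). The event $\{G_{\alpha_n}>\chi|\alpha_n-\alpha^\star|/2\}$ separates the laws. ∎

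### 6.6 Proof of the result in Section 3.3

*Proof of Theorem 3.3.1.* We repeatedly use $e_i=O_*(\sqrt h)$, $p\le q\le p^2$ and $qh\to0$. Since the noise is adapted, $f_i$ is $\mathcal F_{ih}$-measurable and $X$ is Markov for $(\mathcal F_t)$.

**(Step 1): Sizes of the coefficients.** The variable $g_i$ is a geometrically weighted average of values of $c'(Y)$. It is bounded, and
$$g_i-c'(Y_i)=O_*(\sqrt{ph}),\qquad g_i-g_{i-1}=O_*(\sqrt{h/p}).\tag{6}$$
Put $\tilde u_i=f_i''(x_i)=u_i-g_ie_i$. By (3),
$$\tilde u_i-(1-1/p)\tilde u_{i-1}=g_{i-1}\{x_i-x_{i-1}-hb(Y_{i-1})\}-(g_i-g_{i-1})e_i-g_{i-1}e_{i-1}/p.$$
The right side is a martingale difference of size $O_*(\sqrt h)$ plus $O_*(\sqrt{h/p})$. By Lemma 6.3.1(i), $\tilde u$ and $u$ are $(\sqrt h,p)$-regular.

Next put $\tilde z_i=f_i'(x_i)=z_i+O_*(h\sqrt p)$. Expanding $(f_i-f_{i-1})'$ around $Y_i$ and using (3) gives
$$(f_i-f_{i-1})'(x_i)=-\{q^{-1}+hb'(Y_i)\}z_{i-1}-\tfrac h2c(Y_i)g_i+O_*(h\sqrt{ph}+h/\sqrt p).$$
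Moreover,
$$
\begin{aligned}
f_{i-1}'(x_i)-\tilde z_{i-1}&=\tilde u_{i-1}(x_i-x_{i-1})+\tfrac12g_{i-1}(x_i-x_{i-1})^2\\
&=\mu_i+\tfrac h2c(Y_i)g_i+O_*(h\sqrt{ph}),
\end{aligned}
$$
with martingale differences $\mu_i=O_*(h\sqrt p)$. Adding the two identities, we obtain
$$\tilde z_i=(1-1/q)\tilde z_{i-1}+\mu_i-hb'(Y_i)z_{i-1}+O_*(h\sqrt{p/q}).$$
Solving this recursion gives
$$\max_i\|z_i\|_{L^k}\le C_kh\sqrt{pq}+Cqh\max_i\|z_i\|_{L^k}.$$
Hence $z_i=O_*(h\sqrt{pq})$, and the term containing $b'$ can be absorbed in the remainder. Lemma 6.3.1(i) shows that $\tilde z$ and $z$ are $(h\sqrt p,q)$-regular.

**(Step 2): Decomposition.** The sum
$$M_n=\sum_{i=1}^{n-1}\{f_i(x_{i+1})-\Pi_hf_i(x_i)\}$$
is a martingale with increments $O_*(h^{3/2}\sqrt{pq})$. Consequently
$$\frac{EM_n^2}{(nh^2)^2}\le\frac{Cpq}{nh}\le\frac{CL^5}{nh^{9/4}}\to0.$$

Let $\mathcal A=b\partial+\frac12c\partial^2$ be the generator and put $r_i=f_i+h\mathcal Af_i-f_{i-1}$. The function
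$$\Pi_hf_i-f_i-h\mathcal Af_i=\int_0^h(h-t)\Pi_t\mathcal A^2f_i\,dt$$
has derivative $O_*(h^2)$ between $x_i$ and $Y_i$, by (A1) and (A2). Reindexing $S_n-M_n$ leaves two boundary terms of size $O_*(h^{3/2}\sqrt{pq})$. Therefore
$$S_n=\sum_{i=2}^{n-1}\{r_i(x_i)-r_i(Y_i)\}+o_P(nh^2).\tag{7}$$

At $Y_i$ we have
$$(\mathcal Af_i)'=b'z_i+(b+\tfrac12c')u_i+\tfrac12cg_i,\qquad(\mathcal Af_i)''=b''z_i+(2b'+\tfrac12c'')u_i+(b+c')g_i.$$
Substituting (3) and (6) yields
$$r_i'(Y_i)=-z_{i-1}/q+O_*(h^2\sqrt p),\qquad r_i''(Y_i)=-u_{i-1}/p+hc'(x_i)^2+O_*(h\sqrt{ph}).$$
Between $x_i$ and $Y_i$ we also have $r_i'''=O_*(\sqrt{h/p})$. Taylor's formula turns (7) into
$$S_n=\frac1q\sum_iz_{i-1}e_i-\frac1{2p}\sum_iu_{i-1}e_i^2+\frac h2\sum_ic'(x_i)^2e_i^2+o_P(nh^2).\tag{8}$$

**(Step 3): The limit.** Lemma 6.3.1(ii) gives
$$E\Big|\frac1q\sum_iz_{i-1}e_i\Big|\le\frac{Cnh^{3/2}\sqrt p\,L}q\le\frac{Cnh^2}L,$$
$$E\Big|\frac1p\sum_iu_{i-1}(e_i^2-\lambda h)\Big|\le\frac{Cnh^{3/2}L}p\le\frac{Cnh^2}L.$$
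Summing the recursion for $u$, we find
$$\frac1p\sum_iu_{i-1}=\sum_ig_{i-1}\{D_i-hb(Y_{i-1})\}-u_{n-1}.$$
On the right, the diffusion increments and drift contribute $O_*(\sqrt{nh}+nh^{3/2})$. The noise increments contribute $O_*(\sqrt h+nh/\sqrt p)$, by summation by parts and (6). The whole expression is $o_P(nh)$. Thus the first two terms of (8) are $o_P(nh^2)$.

Finally, $c'(x_i)^2$ is $(\sqrt h,\lfloor1/h\rfloor)$-regular. Lemma 6.3.1(ii) allows us to replace $e_i^2$ by $\lambda h$ in the third term of (8), at a cost of $O_P(nh^{5/2}L)$. Hence
$$\frac{S_n}{nh^2}=\frac\lambda{2n}\sum_ic'(x_i)^2+o_P(1)\to\frac\lambda2\,\nu\big((c')^2\big).$$
Every bound is uniform over adapted couplings. ∎
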